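# Dimension-Free Generalization Bounds for Clustered Support Vector Machines via Boundary Density and Center Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustered support vector machine (CSVM) partitions a sample of size $n$ by $k$-means and fits coupled linear classifiers on the cells. The same sample selects the cells and trains the classifiers, so a generalization bound has to pay for the partition. Bounds that count partitions pay a price that grows with the dimension. We consider data in the unit ball of a Hilbert space, a bounded Lipschitz loss, and centers in the convex hull of the sample. We show that the price is $O(\sqrt{k\hat\kappa/n}\,\log^{7/4}n)$, where $\hat\kappa$ is a computable measure of how densely the sample crowds the cell boundaries. We then show that $k$-means itself controls $\hat\kappa$. If the cluster means are at least $\Delta$ apart, then $\hat\kappa\le 2k/\Delta^2$ for every optimal clustering and for the output of a polynomial-time local search. The resulting rate $k/(\Delta\sqrt n)$ is optimal up to the logarithmic factor: for small $\Delta$ and $n\gtrsim k^2\Delta^{-2}\log n$, exact $k$-means attains it on an explicit high-dimensional distribution. This example also shows that the bound stated by Gu and Han (2013), whose partition term is $15k\sqrt{\log n/n}$, cannot hold in all dimensions.

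## 1 Introduction

Piecewise linear classifiers can fit nonlinear data at nearly the cost of a linear model. The clustered support vector machine of Gu and Han [12] is a simple example. It runs $k$-means, trains one linear SVM per cell, and shrinks the local weight vectors toward a shared one. If the cells were fixed in advance, CSVM would be a linear SVM in a larger space, and its generalization bound would not depend on the dimension. But the cells are computed from the training sample, and an arbitrarily small change of the centers can move a point to another classifier. Existing analyses handle this by paying for every possible partition. In dimension $d$ this costs at least order $\sqrt{kd/n}$, which is uninformative when $d\ge n/k$.

In this paper we determine, up to a logarithmic factor, the worst-case cost of reusing the sample in terms of $k$, $n$ and the separation of the centers. For data in the unit ball and a bounded Lipschitz loss, we prove three results.

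1. For all centers in the convex hull of the sample, the partition contributes $O(\sqrt{k\hat\kappa/n}\,\log^{7/4}n)$ in any dimension (Theorem 7). Here $\hat\kappa$ is the empirical boundary density of Definition 2.
2. If a clustering has means at least $\Delta$ apart and cannot be appreciably improved by moving boundary points, then $\hat\kappa\le2k/\Delta^2$ (Theorem 4). The partition then contributes $O(k\log^{7/4}n/(\Delta\sqrt n))$, with no margin or regularity assumption on the distribution.
3. For small $\Delta$ and $n\gtrsim k^2\Delta^{-2}\log n$, there is a distribution on which exact $k$-means has means $\Delta$ apart and CSVM has a generalization gap of order at least $k/(\Delta\sqrt n)$ (Theorem 9).

The upper bound rests on two exponents that cancel. At precision $\gamma$, a center in the convex hull of the sample can be described by about $1/\gamma$ sample points. Only a fraction of about $\hat\kappa\gamma$ of the sample is affected by an error of that size. Every scale therefore contributes the same amount, of order $n^{-1/2}$.

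Section 2 reviews earlier work. Section 3 sets up the model and states the upper bounds, and Section 4 gives the lower bound. Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

Three lines of work bear on the problem.

The first charges for the capacity of the class of partitions. Dekel and Shamir [9] analyzed piecewise predictors in this way, and the bound of Gu and Han [12] has the same form. Lauer [14] used growth functions and chaining for piecewise regression. For $k$ cells defined by linear scores in $\mathbb R^d$, his partition term has order $\sqrt{kd\log n/n}$. Anthony [1] recently showed that nearest-prototype rules have VC dimension $\Theta(dk\log k)$ for $d\ge4$ and $k\ge3$. Bounds that are uniform over all Voronoi partitions must therefore depend on $d$.

The second uses margins. Crammer et al. [8] gave margin bounds for nearest-prototype classifiers in which the dimension can be replaced by the inverse square of the margin. Covers of log-size $1/\gamma^2$ would give only the rate $n^{-1/3}$ in our argument. We instead use discrepancy rounding, which goes back to Banaszczyk [3], in the form of Bansal et al. [4]. Its use for sparse approximation of averages and convex combinations is due to earlier work, notably Phillips and Tai [17], Karnin and Liberty [13], and Reis and Rothvoss [18]. Our Theorem 5 is a direct application of their idea. Describing centers by a few sample points also appears in Ben-David [5].

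The third studies $k$-means itself. Dimension-free bounds are known for the clustering cost [2, 6]. That cost is Lipschitz in the centers, whereas cell membership is not. Levrard [16] obtains fast rates by *assuming* that little mass lies near the optimal boundaries. Telgarsky and Vattani [19] observed that optimality under single-point moves leaves a small empty region between clusters. Theorem 4 extends their observation to groups of points and *derives* a boundary condition at every scale.

We also use symmetrization for sample-dependent classes (see [11]), chaining, and Dudley's packing argument [10]. To our knowledge, the dimension-free $n^{-1/2}$ rate and the matching lower bound are new.

## 3 Generalization of Clustered Support Vector Machines

Throughout, $\mathcal X$ is the unit ball of a separable Hilbert space of dimension $d\le\infty$. The sample $S=((x_i,y_i))_{i=1}^n$ is drawn i.i.d. from a distribution on $\mathcal X\times\{\pm1\}$, and $n\ge k\ge2$. We write $\mathrm{conv}(S)$ for the convex hull of the $x_i$. The symbols $K,K_0,K_1$ denote absolute constants, and $K$ may change from line to line. Repeated points are counted with multiplicity. As is customary, we ignore questions of measurability.

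### 3.1 The Model

Given centers $c=(c_1,\dots,c_k)$, let $g_c(x)$ be the least index minimizing $\|x-c_l\|$. CSVM solves

$$\min_{w,w_1,\dots,w_k}\ \frac\lambda2\|w\|^2+\frac12\sum_{l=1}^k\|w_l-w\|^2+C\sum_{i=1}^n\max\{0,1-y_i\langle w_{g_c(x_i)},x_i\rangle\}.\tag{1}$$

**Definition 1** ([12]). For $\lambda,B>0$, let $\mathcal W$ be the set of $W=(w_1,\dots,w_k)$ such that $\frac\lambda2\|w\|^2+\frac12\sum_l\|w_l-w\|^2\le B$ for some $w$. The associated predictors are $f_{c,W}(x)=\langle w_{g_c(x)},x\rangle$. We put $\beta=B(1+1/\lambda)$.

Following [12], set $\tilde w=(\sqrt\lambda w,w_1-w,\dots,w_k-w)$ and $\tilde x^l=(x/\sqrt\lambda,0,\dots,x,\dots,0)$, with the second copy of $x$ in block $l+1$. Then

$$\langle w_l,x\rangle=\langle\tilde w,\tilde x^l\rangle,\qquad\|\tilde w\|^2\le2B,\qquad\|\tilde x^l\|^2\le1+1/\lambda.\tag{2}$$

Fix a 1-Lipschitz loss $\phi:\mathbb R\to[0,1]$. Let $L(f)=\mathbb E\,\phi(yf(x))$, and let $\hat L(f)$ be the corresponding sample average. Let $err(f)=\Pr(yf(x)\le0)$, and let $\widehat{err}(f)$ be the training error. For the ramp loss $\phi(u)=\min\{1,\max\{0,1-u\}\}$ we have $err(f)\le L(f)$.

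A *clustering* is a partition of the sample into nonempty clusters $P_1,\dots,P_k$, with sizes $n_l$ and means $c_l$. Its cost is $\sum_l\sum_{x\in P_l}\|x-c_l\|^2$. It is *optimal* if it minimizes this cost.

### 3.2 Relation to the Bound of Gu and Han

Theorem 6 of [12] bounds the generalization gap by a weight term, the partition term $15k\sqrt{\log n/n}$, and a confidence term. For unit-norm data and fixed $k,\lambda$, the weight term in their Theorem 5 has order $\sqrt{B/n}$, as does ours. The version printed in their Theorem 6 is smaller by a further factor of order $n^{-1/2}$.

With either version, the stated bound fails in high dimension, even for exact 2-means (Section 4.2). A valid partition term must involve something besides $k$ and $n$. Our bound therefore corrects the statement of [12] as well as improving on the valid bounds of Section 2.

### 3.3 Generalization Error Bound

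For a vector in $\mathbb R^k$, its *gap* is its second smallest entry minus its smallest entry. Let $\mathrm{gap}_c(x)$ be the gap of $(\|x-c_l\|^2)_{l\le k}$.

**Definition 2.** The *empirical boundary density* $\hat\kappa(c)$ is the least $\kappa\ge1$ such that

$$\frac1n\#\{i:\mathrm{gap}_c(x_i)\le\gamma\}\le\kappa\gamma+\sqrt{\frac{k\kappa}n}\qquad\text{for all }\gamma\ge0.$$

This quantity is at most $n/k$, and it can be computed by sorting the $n$ gaps.

**Definition 3.** Given a clustering, indices $l\ne m$ and $\gamma\ge0$, let

$$A_{lm}(\gamma)=\{x\in P_l:\|x-c_m\|^2-\|x-c_l\|^2\le\gamma\}.$$

A *boundary move* transfers a set $A_{lm}(\gamma)\ne\emptyset,P_l$ to $P_m$ and recomputes the means. A clustering is *stable* if no boundary move lowers its cost by more than $1/k$.

Every optimal clustering is stable. Moreover, any clustering has cost at most $n$ and admits at most $n(k-1)$ distinct boundary moves. Starting from any clustering, such as the output of Lloyd's algorithm, local search therefore reaches a stable one in at most $nk$ moves, hence in polynomial time. CSVM is then trained on the Voronoi cells of the resulting means.

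The bound is assembled from three results. The first says that stable clusterings have sparse boundaries.

**Theorem 4.** *If $c$ consists of the means of a stable clustering and $\Delta=\min_{l\ne m}\|c_l-c_m\|>0$, then*

$$\hat\kappa(c)\le\max\Big\{1,\ \frac1n\sum_{l\ne m}\frac{n_l+n_m}{\|c_l-c_m\|^2}\Big\}\le\frac{2k}{\Delta^2}.$$

The second says that centers in a convex hull have short descriptions.

**Theorem 5.** *Let $x_1,\dots,x_N\in\mathcal X$, $N\ge2$ and $0<\gamma\le1$. There is a set $\mathcal A_\gamma\subset\mathbb R^N$ with $\log|\mathcal A_\gamma|\le K_0\gamma^{-1}\log^{3/2}N$ and the following property. For every $c\in\mathrm{conv}\{x_1,\dots,x_N\}$, some $a\in\mathcal A_\gamma$ satisfies $\max_j\big|\|x_j-c\|^2-a_j\big|\le\gamma$.*

The third separates the weights from the partition. Let $T=(z_i^+,z_i^-)_{i\le n}$ consist of $2n$ labeled points, let $\sigma_i$ be independent uniform signs, and let $\mathcal G$ be a family of maps $T\to\{1,\dots,k\}$. For $z=(x_z,y_z)\in T$ put $\ell_{g,W}(z)=\phi(y_z\langle w_{g(z)},x_z\rangle)$, and define

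$$Z=\sup_{g\in\mathcal G,\,W\in\mathcal W}\Big|\sum_{i=1}^n\sigma_i\big(\ell_{g,W}(z_i^+)-\ell_{g,W}(z_i^-)\big)\Big|.$$

**Theorem 6.** *Let $R\ge2n$, $r_j=R2^{-j}$, $J\ge0$ and $0\le H_1\le\dots\le H_J$. Suppose that for each $1\le j\le J$ there is a set of at most $e^{H_j}$ maps such that every $g\in\mathcal G$ differs from one of them on at most $r_j$ points. Then for $t>0$, with probability at least $1-e^{-t}$,*

$$Z\le K\Big(\sqrt{\beta R}+r_J+\sum_{j=1}^J\sqrt{r_jH_j}\Big)+\sqrt{2nt}.$$

We can now state the main result.

**Theorem 7.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, all $c\in\mathrm{conv}(S)^k$ and all $W\in\mathcal W$ satisfy*

$$|L(f_{c,W})-\hat L(f_{c,W})|\le K\left(\sqrt{\frac{B(1+1/\lambda)}n}+\Psi(c)+\sqrt{\frac{\log(2/\delta)}n}\right),\tag{3}$$

*where*

$$\Psi(c)=\min\left\{\sqrt{\frac{k\hat\kappa(c)}n}\,\log^{7/4}n,\ \sqrt{\frac{kd\log k}n}\right\}.$$

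Substituting Theorem 4 gives the following.

**Corollary 8.** *On the same event, for the means $c$ of every stable clustering with minimum separation $\Delta>0$, inequality (3) holds with $\Psi(c)$ replaced by*

$$\frac{k\log^{7/4}n}{\Delta\sqrt n}.$$

Theorem 7 needs no optimality, so it covers Lloyd iterates, $k$-means++ seeds and medoids. The first entry of $\Psi$ is the main contribution. Up to logarithms, it replaces the dimension $d$ in the counting bounds by the observable quantity $\hat\kappa$, and it remains finite when $d=\infty$. When $\hat\kappa$ is bounded, it grows like $\sqrt k$ rather than $k$. If all sample gaps are at least $\gamma\in(0,1]$, then $\hat\kappa\le1/\gamma$, so the inverse margin enters the complexity to the first power rather than the second.

The second entry of $\Psi$ uses standard arguments and holds for arbitrary centers. It replaces $\log n$ by $\log k$ in the partition term of [14], so the order of $\Psi$ is never worse than that term.

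## 4 A Matching Lower Bound

We now show that the dependence on $k$, $\Delta$ and $n$ in Corollary 8 is necessary, up to the logarithm.

### 4.1 A Synthetic Distribution

Let $Q$ be a large absolute constant. Put $s=\lfloor1/(16Q\Delta^2)\rfloor$ and $\tau=Qs$. Call the first $\lfloor k/2\rfloor$ indices *left* and the others *right*. A *gadget* is a triple $\omega=(l,m,r)$ with $l$ left, $m$ right and $r\in\{1,\dots,s\}$. The number $G$ of gadgets satisfies $k^2s/5\le G\le k^2s/4$.

Take orthonormal vectors $e_1,\dots,e_k$ and $(u_\omega)$. The support consists of two kinds of points:

- the *anchors* $e_1,\dots,e_k$;
- for each gadget $\omega=(l,m,r)$, two *twins* $e_l+e_m\pm\sqrt\tau\,u_\omega$, which we call *adjacent* to $l$ and $m$.

Each twin has probability $\nu/n$, each left anchor has probability $M/n$, and each right anchor has probability $2M/n$. Here $M=Q^2ks\nu$, and $\nu$ is determined by normalization. Right anchors have label $-1$, and all other points have label $+1$. Finally, we place the support in the unit ball by the map

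$$x\mapsto\big(x/\sqrt{2\tau+4},\ 1/\sqrt2\big).\tag{4}$$

We will show that $k$-means splits every pair of twins and sends the twin with fewer sample copies to the right. The misclassified points are thus exactly those that the sample underrepresents.

### 4.2 Results on the Synthetic Distribution

**Theorem 9.** *There is an absolute constant $K_1$ with the following property. Let $n\ge k\ge2$, $0<\Delta\le1/K_1$ and $n\ge K_1k^2\Delta^{-2}\log n$. For the distribution above, which has $d\le k^2/\Delta^2$, with probability at least $0.9$ the means $c$ of every optimal clustering satisfy the following.*

*(a) They are at least $\Delta$ apart.*

*(b) There is $W$ with $\frac12\sum_l\|w_l\|^2=k$ such that $f=f_{c,W}$ takes values $\pm1$ on the support and*

$$err(f)-\widehat{err}(f)\ge\frac{k}{K_1\Delta\sqrt n}.$$

*(c) The same inequality holds for the classifier obtained by solving (1) with $\lambda\ge10k$ and $0<C\le1/(2n)$.*

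In (b), $W\in\mathcal W$ for $B=k$ and every $\lambda$, and the ramp loss equals the classification loss. For $\lambda\ge1$ the weight term in (3) is only $O(\sqrt{k/n})$. Hence Corollary 8 is optimal up to $\log^{7/4}n$ in the stated range. Since $\hat\kappa\le2k/\Delta^2$ here, the first entry of $\Psi$ is also attained up to that factor.

Now take $k=B=2$, $\lambda=1$ and $\Delta=n^{-1/4}$ with $n$ large. The gap is then at least a constant times $n^{-1/4}$ with probability $0.9$. Theorem 6 of [12] with $\delta=1/2$ would bound it by $O(\sqrt{\log n/n})$, which proves the claim of Section 3.2.

## 5 Conclusions and Future Work

For bounded data and a stable clustering whose means are $\Delta$ apart, reusing the sample for clustering costs CSVM at most order $k/(\Delta\sqrt n)$, up to a logarithmic factor and in any dimension. This is unavoidable in the worst case. For other centers in the convex hull of the sample, the cost is controlled by a boundary density that can be read off the data. We have not optimized the absolute constants, and we do not know whether the factor $\log^{7/4}n$ can be removed. Faster rates for small training loss are another natural question.

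## Appendix: Proofs

We use the Chernoff and bounded differences inequalities in their standard forms [7].

### A.1 Proof of Theorem 4

Fix $l\ne m$ and $\gamma\ge0$, and put $\Delta_{lm}=\|c_l-c_m\|$. Suppose $A_{lm}(\gamma)$ has $a\ge1$ points and mean $\mu$. The function defining this set is affine, so $\|\mu-c_m\|^2-\|\mu-c_l\|^2\le\gamma$.

If $a<n_l$, the boundary move changes the cost by

$$\begin{aligned}\frac{an_m}{n_m+a}\|\mu-c_m\|^2-\frac{an_l}{n_l-a}\|\mu-c_l\|^2&\le a\gamma-a^2\left(\frac{\|\mu-c_m\|^2}{n_m+a}+\frac{\|\mu-c_l\|^2}{n_l-a}\right)\\&\le a\gamma-\frac{a^2\Delta_{lm}^2}{n_l+n_m}.\end{aligned}$$

The last step uses the Cauchy–Schwarz and triangle inequalities. Thus, if no boundary move lowers the cost by more than $\epsilon$,

$$\frac{a^2\Delta_{lm}^2}{n_l+n_m}\le a\gamma+\epsilon.\tag{5}$$

If $a=n_l$, then $\mu=c_l$ and $\Delta_{lm}^2\le\gamma$, so (5) holds as well.

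Put $\theta_{lm}=(n_l+n_m)/\Delta_{lm}^2$ and $\kappa_*=\frac1n\sum_{l\ne m}\theta_{lm}$. With $\epsilon=1/k$, inequality (5) gives $a\le\gamma\theta_{lm}+\sqrt{\theta_{lm}/k}$. A point of $P_l$ with gap at most $\gamma$ belongs to $A_{lm}(\gamma)$ for some $m\ne l$, whether or not $c_l$ is its nearest center. Summing over the fewer than $k^2$ ordered pairs and applying Cauchy–Schwarz,

$$\#\{i:\mathrm{gap}_c(x_i)\le\gamma\}\le n\kappa_*\gamma+\sqrt{kn\kappa_*}.$$

So $\hat\kappa\le\max\{1,\kappa_*\}$. Finally, $\kappa_*\le2(k-1)/\Delta^2$, and $2k/\Delta^2\ge1$ because $\Delta\le2$. ∎

We record a consequence for later use. Suppose the sample has at least $k$ distinct points. An optimal clustering then has distinct means, since otherwise we could merge two clusters at no cost and split another at a strict gain. Taking $\epsilon=\gamma=0$ in (5) shows that **every point is strictly closer to its own mean than to any other**. In particular, equal points lie in the same cluster.

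### A.2 Proof of Theorem 5

We use Theorem 1.3 of [4]. For vectors $v_1,\dots,v_N$ of Euclidean norm at most 1 and $\xi^0\in[-1,1]^N$, there is a random $\xi\in\{\pm1\}^N$ such that $Y=\sum_i(\xi_i-\xi_i^0)v_i$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

Write $c=\sum_i\alpha_ix_i$ as a convex combination. Put $D=\sqrt{40\log(4N+4)}$ and $m=\lceil4D/\gamma\rceil$. Apply the quoted theorem, in the span of the vectors involved, with

$$v_i=(x_i,1)/\sqrt2,\qquad\xi_i^0=2(m\alpha_i-\lfloor m\alpha_i\rfloor)-1.$$

The numbers $b_i=\lfloor m\alpha_i\rfloor+(\xi_i+1)/2$ are nonnegative integers, and $Y=\sqrt2\sum_i(b_i-m\alpha_i)(x_i,1)$.

For $\|\theta\|\le1$ we have $\Pr(|\langle\theta,Y\rangle|>\sqrt2D)\le1/(2N+2)$. A union bound over the $N+1$ vectors $(x_j,0)$ and $(0,1)$ gives an outcome with

$$\sum_ib_i\le m+D,\qquad\max_j\Big|\frac1m\sum_ib_i\langle x_i,x_j\rangle-\langle c,x_j\rangle\Big|\le\frac Dm\le\frac\gamma4.$$

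Let $\zeta$ be $\|c\|^2$ rounded down to a multiple of $\gamma/2$. Then

$$a_j=\|x_j\|^2-\frac2m\sum_ib_i\langle x_i,x_j\rangle+\zeta$$

is within $\gamma$ of $\|x_j-c\|^2$ for all $j$. There are at most $(N+1)^{m+D}$ choices of $b$ and at most $1+2/\gamma$ choices of $\zeta$, which gives the size bound. ∎

### A.3 Proof of Theorem 6

Put $\psi=\phi-\phi(0)$, and put $s_z=\pm\sigma_i$ for $z=z_i^\pm$. Since $\sum_zs_z=0$, we may replace $\phi$ by $\psi$ in $Z$. For a map $g$ and a set $A\subseteq T$, define

$$Y_{g,A}=\sup_{W\in\mathcal W}\Big|\sum_{z\in A}s_z\,\psi(y_z\langle w_{g(z)},x_z\rangle)\Big|.$$

Split $A$ into its $+$ points and its $-$ points. Within each part the signs are independent. The contraction inequality [15, Theorem 4.12] states that applying a 1-Lipschitz function vanishing at 0 increases the expected absolute Rademacher supremum by a factor of at most 2. Together with (2), it gives

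$$\mathbb EY_{g,A}\le2\sqrt{2\beta}\big(\sqrt{|A_+|}+\sqrt{|A_-|}\big)\le4\sqrt{\beta|A|}.$$

Flipping $\sigma_i$ changes $Y_{g,A}$ by at most $2|A\cap\{z_i^+,z_i^-\}|$, and the squares of these bounds sum to at most $8|A|$. By bounded differences, $\mathbb Ee^{u(Y_{g,A}-\mathbb EY_{g,A})}\le e^{u^2|A|}$ for all $u$. Hence any $N$ such variables with $|A|\le a$ satisfy

$$\mathbb E\max Y_{g,A}\le4\sqrt{\beta a}+2\sqrt{a\log N}.\tag{6}$$

Let $g_0$ be a fixed constant map. It differs from every $g$ on at most $r_0$ points. For $g\in\mathcal G$, let $g_j$ be its approximation at level $j$, and let $A_j=\{z:g_j(z)\ne g_{j-1}(z)\}$. Then $|A_j|\le3r_j$. Telescoping gives

$$Z\le Y_{g_0,T}+r_J+\sum_{j=1}^J\Big(\max Y_{g_j,A_j}+\max Y_{g_{j-1},A_j}\Big),$$

where each maximum ranges over at most $e^{2H_j}$ pairs $(g_j,g_{j-1})$. By (6) and $\sum_j\sqrt{r_j}\le K\sqrt R$,

$$\mathbb EZ\le K\Big(\sqrt{\beta R}+r_J+\sum_{j=1}^J\sqrt{r_jH_j}\Big).$$

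Flipping one sign changes $Z$ by at most 2. Therefore $Z\le\mathbb EZ+\sqrt{2nt}$ with probability at least $1-e^{-t}$. ∎

### A.4 Proof of Theorem 7

**Symmetrization.** Let $\mathcal F(S)$ be any class of predictors determined by $S$, and let $S'$ be an independent sample of size $n$. For fixed $f$, Chebyshev's inequality gives $|L(f)-\hat L_{S'}(f)|\le n^{-1/2}$ with probability at least $3/4$. Conditioning on $S$, we obtain

$$\Pr\Big(\sup_{\mathcal F(S)}|L-\hat L_S|>u+n^{-1/2}\Big)\le\frac43\Pr\Big(\sup_{\mathcal F(S)}|\hat L_{S'}-\hat L_S|>u\Big).\tag{7}$$

We generate $(S,S')$ by drawing $2n$ i.i.d. points $T=(z_i^+,z_i^-)_i$ and letting $\sigma_i$ choose which member of pair $i$ goes to $S$. We condition on $T$ from now on.

**The dimension-free bound for fixed $\kappa$.** Fix $\kappa\ge1$ and $t\ge1$. Let

$$\mathcal F(S)=\{f_{c,W}:c\in\mathrm{conv}(S)^k,\ \hat\kappa(c)\le\kappa,\ W\in\mathcal W\}.$$

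Put $\Lambda=\log^{3/2}(2n)\ge1$ and $\rho=\sqrt{k\kappa\Lambda/n}$. We claim that, with probability at least $1-3e^{-t}$,

$$\sup_{\mathcal F(S)}|L-\hat L|\le K\big(\sqrt{\beta/n}+\rho\log n+\sqrt{t/n}\big).\tag{8}$$

This is trivial if $\rho'=\max\{\rho,t/n\}$ exceeds 1. Otherwise let $J=\lfloor\log_2(1/\rho')\rfloor\le\log_2n$.

For $1\le j\le J$ put $\gamma_j=2^{-j}/\kappa$, and apply Theorem 5 to the $2n$ points of $T$. We may assume $K_0\ge1$. The product $\mathcal A_{\gamma_j}^k$ depends only on $T$, and it has at most $e^{H_j}$ elements, where

$$H_j=K_0k\Lambda/\gamma_j=K_0n\rho^22^j.$$

Since $\rho'\le2^{-j}$, we have $j\le H_j\le K_0n2^{-j}$ and $t\le n2^{-j}$.

Each $a\in\mathcal A_{\gamma_j}^k$ assigns a vector $a(z)\in\mathbb R^k$ to each $z\in T$. Let $g_a(z)$ be the least index of a smallest entry of $a(z)$. Let $U_j(a)$ be the set of $z$ for which $a(z)$ has gap at most $2\gamma_j$. Suppose $a$ approximates the squared distances to $c_1,\dots,c_k$ within $\gamma_j$ on $T$. Then

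$$g_c=g_a\ \text{ outside }U_j(a),\qquad\mathrm{gap}_c\le4\gamma_j\ \text{ on }U_j(a).\tag{9}$$

We next transfer the boundary condition from $S$ to $T$. For fixed $U\subseteq T$, the count $|U\cap S|$ is a sum of independent $\{0,1\}$ variables with mean $|U|/2$. Chernoff's inequality gives $\Pr(|U\cap S|\le|U|/4)\le e^{-|U|/16}$. Hence $\Pr(|U|>4|U\cap S|+16u)\le e^{-u}$ for every $u>0$. By a union bound, with probability at least $1-e^{-t}$,

$$|U_j(a)|\le4|U_j(a)\cap S|+16(H_j+j+t)\quad\text{for all }j\le J,\ a\in\mathcal A_{\gamma_j}^k.\tag{10}$$

Suppose (10) holds, and let $c\in\mathrm{conv}(S)^k$ satisfy $\hat\kappa(c)\le\kappa$. Since $\mathrm{conv}(S)\subseteq\mathrm{conv}(T)$, there is an approximation $a$ of $c$ at each level $j$. By (9) and Definition 2,

$$|U_j(a)\cap S|\le n(4\kappa\gamma_j+\rho)\le5n2^{-j}.$$

Therefore $|U_j(a)|\le r_j=R2^{-j}$, where $R=(36+32K_0)n$.

Let $\mathcal G$ consist of all maps on $T$ that, for every $1\le j\le J$, differ from some $g_a$ with $a\in\mathcal A^k_{\gamma_j}$ on at most $r_j$ points. This family does not depend on $\sigma$. We have just shown that, under (10), it contains $g_c$ for every $c$ under consideration. Thus $\sup_{\mathcal F(S)}|\hat L_{S'}-\hat L_S|\le Z/n$ under (10).

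Now $\sqrt{r_jH_j}\le Kn\rho$ for every $j$, and $r_J\le2R\rho'$. Theorem 6 gives, with probability at least $1-e^{-t}$,

$$Z/n\le K\big(\sqrt{\beta/n}+(J+1)\rho+\sqrt{t/n}\big).$$

The two failure probabilities sum to at most $2e^{-t}$, so (7) yields (8).

**All values of $\kappa$.** Apply (8) with $\kappa=2^i$ and $t=i+\log(12/\delta)$ for $i=0,1,\dots$. The total failure probability is below $\delta/2$. Given $c$, choose $i$ with $\hat\kappa(c)\le2^i<2\hat\kappa(c)$. The extra term $\sqrt{i/n}$ is at most $\sqrt{2\hat\kappa(c)/n}$. This proves (3) with the first entry of $\Psi$.

**The bound for finite $d$.** Let $\mathcal G$ be the family of all maps $g_c$ on $T$, and put $p=k(d+1)$. Suppose $N\ge2$ members of $\mathcal G$ differ pairwise on more than $2n\epsilon$ points, where $0<\epsilon\le1/2$. Draw $m=\lceil2\epsilon^{-1}\log N\rceil\le4\epsilon^{-1}\log N$ points uniformly from $T$. They distinguish all $N$ maps with positive probability, because $\binom N2e^{-\epsilon m}<1$.

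On these points, $g_c$ is determined by at most $mk^2$ comparisons $\|x-c_l\|^2\le\|x-c_{l'}\|^2$. Each comparison is a homogeneous linear inequality in $(c_l,\|c_l\|^2)_l\in\mathbb R^p$. Sauer's lemma gives $N\le(e\max\{1,mk^2/p\})^p$. Thus $u=p^{-1}\log N$ satisfies $u\le1+\log\max\{1,4k^2u/\epsilon\}$, and so $\log N\le Kp\log(k/\epsilon)$.

Maximal packings are covers, so Theorem 6 applies with $R=2n$, $H_j=Kp(\log k+j)$ and $J=\lceil\log_22n\rceil$. Here $r_J\le1$ and $\sum_j\sqrt{r_jH_j}\le K\sqrt{np\log k}$. Taking $t=\log(3/\delta)$ and using (7) proves (3) with the second entry of $\Psi$, with failure probability below $\delta/2$. ∎

### A.5 Proof of Theorem 9

The map (4) is a similarity, so we analyze $k$-means before applying it. Constants hidden in $O(\cdot)$ are absolute and do not depend on $Q$. We fix $Q$ large and then take $K_1$ large in terms of $Q$. In particular, $s$ is large and $s\ge1/(32Q\Delta^2)$. The dimension is $1+k+G\le k^2/\Delta^2$.

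Normalization gives

$$\nu\ge\frac n{3Q^2k^2s}\ge\frac{5K_1\log n}Q.$$

There are at most $n$ support points. By Chernoff's inequality, with probability at least $0.99$ each of them occurs in the sample $1\pm1/Q$ times its expected count. Assume this event, and fix an optimal clustering. By the remark after A.1, copies of a point stay together, and each support point lies in the Voronoi cell of its own cluster.

Let $M_l$ be the count of anchor $l$. Each twin has count at most $2\nu$. The twins adjacent to a given index have total count at most $4ks\nu=4M/Q^2$. Also $\tau\nu\le M/Q$.

Define

$$\pi(x,c)=2\langle x,c\rangle-\|c\|^2,\qquad\Gamma(A)=\max_c\sum_{x\in A}\pi(x,c)=\frac{\|\sum_{x\in A}x\|^2}{|A|},$$

with $\Gamma(\emptyset)=0$. The function $\Gamma$ is subadditive on disjoint sets, and an optimal clustering maximizes $\sum_l\Gamma(P_l)$. If $A$ consists of copies of twins, then

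$$\Gamma(A)\le\max_{\|v\|=1}\sum_{x\in A}\langle v,x\rangle^2\le\mu:=12\max\{ks\nu,\tau\nu\}=O(M/Q).$$

The second inequality follows by applying $(a+b+c)^2\le3(a^2+b^2+c^2)$ to the three nonzero coordinates of each twin.

**Step 1: each cluster contains exactly one anchor.** Call a cluster *good* if it contains exactly one anchor, with all its copies. Let $P$ be good, with anchor $l$ and mean $c$, and let $x$ be a twin adjacent to $l$. The only support point that has negative inner product with $x$ is its partner, and that inner product is at least $-\tau$. Hence $\langle x,c\rangle\ge(M_l-2\tau\nu)/|P|$. Also $\|c\|^2=\Gamma(P)/|P|\le(M_l+\mu)/|P|$. Therefore

$$\pi(x,c)\ge\frac M{2|P|}>0.\tag{11}$$

Suppose $b\ge1$ clusters are not good. Together they contain a set $I$ of exactly $b$ anchors, and at most $b/2$ of them contain any anchor. For a cluster whose set of anchors is $I'\ne\emptyset$, the value of $\Gamma$ is at most

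$$\frac{\sum_{l\in I'}M_l^2}{\sum_{l\in I'}M_l}+\mu\le\max_{l\in I'}M_l+\mu.$$

So the total value of the $b$ clusters is at most

$$\sum_{l\in I}M_l-\frac b2\min_lM_l+b\mu<\sum_{l\in I}M_l.$$

Replace their $b$ centers by the points $e_l$, $l\in I$, and keep the other centers. Each copy of an anchor in $I$ now attains $\pi=1$. Each twin in these $b$ clusters attains $\pi\ge0$: it can use an adjacent anchor in $I$, which gives $\pi=1$, or else (11) applies. The total value strictly increases, which contradicts optimality.

We may therefore number the clusters so that $e_l\in P_l$.

**Step 2: each twin lies in an adjacent cluster.** Suppose a twin $x\in P_j$ is not adjacent to $j$. Then $\langle x,e_j\rangle=0$, so

$$\pi(x,c_j)\le2\langle x,c_j\rangle\le\frac{2(8ks\nu+2\tau\nu)}{|P_j|}=\frac{O(M/Q)}{|P_j|}.$$

Let $l$ be adjacent to $x$. Since $\pi(x,c_j)\ge\pi(x,c_l)$, inequality (11) gives $|P_j|\le O(1/Q)|P_l|$. A largest cluster therefore contains only adjacent twins, so every cluster has size at most $3M$. But then $|P_j|=O(M/Q)$, which contradicts $|P_j|\ge M_j$.

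It follows that $\langle c_l,e_l\rangle=1$, while $\langle c_j,e_l\rangle=O(Q^{-2})$ for $j\ne l$. So the means are at least $1/2$ apart. After the map (4) they are at least $1/(2\sqrt{2\tau+4})\ge1/(4\sqrt\tau)\ge\Delta$ apart. This proves (a).

**Step 3: the less frequent twin goes right.** Fix a gadget $\omega=(l,m,r)$ whose twins have counts $p\ge q$. Remove both twins from their clusters. For $j\in\{l,m\}$, let $N_j$ and $b_j$ be the size and mean of what remains of $P_j$. Then $b_j\perp u_\omega$, and

$$N_l=M(1+O(1/Q)),\qquad N_m=2M(1+O(1/Q)).$$

Put $\eta=\tau\nu/M$ and $D_j=\|e_l+e_m-b_j\|^2$. Write $b_l=e_l+v/N_l$. The vector $v$ has at most $k$ nonzero anchor coordinates, each at most $4s\nu$. It has at most $ks$ nonzero gadget coordinates, each at most $2\nu\sqrt\tau$ in absolute value. Thus

$$D_l=\|e_m-v/N_l\|^2=1+O\Big(\frac{s\nu}M+\frac{ks\tau\nu^2}{M^2}\Big)=1+O(\eta/Q).$$

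The same estimate holds for $D_m$.

Adding a set $A$ to a cluster of size $N$ and mean $b$ increases the cost by

$$\sum_{x\in A}\|x-b\|^2-\frac{\|\sum_{x\in A}(x-b)\|^2}{N+|A|}.$$

We compare the four ways of putting the twins back, subtracting the common amount $(p+q)(\tau+1)$ from each. Putting both in cluster $j$ leaves

$$(p+q)(D_j-1)-\frac{(p+q)^2D_j+(p-q)^2\tau}{N_j+p+q}=O(\eta\nu/Q),$$

where we used $\tau\ge Q$ and $p-q\le2\nu/Q$. Splitting them leaves $E_l(p)+E_m(q)$ or $E_l(q)+E_m(p)$, where

$$E_j(t)=t(D_j-1)-(\tau+D_j)\frac{t^2}{N_j+t}.$$

Both sums equal $-\eta\nu(3/2+O(1/Q))$, so the optimal clustering splits the twins.

For $|t-\nu|\le\nu/Q$, differentiation gives

$$E_l'(t)=-2\eta(1+O(1/Q)),\qquad E_m'(t)=-\eta(1+O(1/Q)).$$

So $E_l-E_m$ is strictly decreasing on this interval. If $p>q$, then $E_l(p)+E_m(q)<E_l(q)+E_m(p)$. In all cases, the twin in the right cluster has count $\min\{p,q\}$.

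**Step 4: the generalization gap.** Apply the map (4), and let $e_0$ be the unit vector of the added coordinate. Set $w_l=\sqrt2e_0$ for left $l$ and $w_l=-\sqrt2e_0$ for right $l$. Then $\frac12\sum_l\|w_l\|^2=k$. On the support, $f$ equals $+1$ in left cells and $-1$ in right cells, so it errs exactly on the twins in right cells. Writing $p_\omega,q_\omega$ for the counts of the $+$ and $-$ twins of $\omega$, we obtain

$$err(f)=\frac{G\nu}n,\qquad\widehat{err}(f)=\frac Vn,\qquad V=\sum_\omega\min\{p_\omega,q_\omega\}.$$

We estimate $V$ under the unconditioned sampling distribution. Given $p_\omega+q_\omega=r$, the difference $p_\omega-q_\omega$ is a sum of $r$ uniform signs. By Khintchine's inequality, its mean absolute value is at least $\sqrt{r/2}$. By Chebyshev's inequality, $r\ge\nu$ with probability at least $1/2$. Hence

$$G\nu-\mathbb EV=\frac12\sum_\omega\mathbb E|p_\omega-q_\omega|\ge\frac{G\sqrt\nu}6\ge\frac{k\sqrt{sn}}{52Q}.$$

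Changing one sample point changes $V$ by at most 1, so $V\le\mathbb EV+2\sqrt n$ with probability at least $1-e^{-8}$. Since $s$ is large, with total probability at least $0.9$,

$$err(f)-\widehat{err}(f)\ge\frac{k\sqrt s}{104Q\sqrt n}\ge\frac k{K_1\Delta\sqrt n}.$$

This proves (b).

**Step 5: the trained classifier.** In the notation of (2), consider $\tilde w=C\sum_iy_i\tilde x_i^{g_c(x_i)}$. All its margins are at most $Cn(1+1/\lambda)<1$. It is therefore a stationary point of the strictly convex problem (1), and hence its solution. At a support point $x$ in cell $l$, it predicts

$$C\Big(\sum_{x_i\in P_l}y_i\langle x_i,x\rangle+\frac1\lambda\sum_{i=1}^ny_i\langle x_i,x\rangle\Big).$$

After the map (4), the anchor has inner product at least $1/2$ with $x$. Its copies therefore contribute at least $M_l/2\ge0.45M$ in absolute value to the bracket, with the sign of its label. The twins in $P_l$ contribute at most $4M/Q^2$ in absolute value. Since $n\le3kM$, the last term contributes at most $n/\lambda\le0.3M$. So the trained classifier has the same sign as $f$ on the support, which proves (c). ∎
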